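\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\newcommand{\ud}{\mathrm{ud}}
\newcommand{\fd}{\mathrm{fd}}

\begin{document}
\begin{frontmatter}
\title{On the threshold for unique decodability of a random code with given code word lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the Kraft--McMillan theorem, some code over $n$ letters with word lengths $a_1,\ldots,a_m$ is uniquely decodable if and only if $\sum n^{-a_i}\leq 1$. We ask when almost every such code is uniquely decodable, and we show that the answer depends on $\sigma=\sum n^{-a_i/2}$. Fix $\varepsilon>0$ and suppose that the largest contribution of a single length to $\sigma$ tends to zero. Then the proportion of uniquely decodable codes tends to $1$ if $\sigma\leq1-\varepsilon$, and to $0$ if $\sigma\geq1+\varepsilon$. Codes with finite delay have the same threshold. If the shortest length tends to infinity and the longest is subexponential in it, we give a necessary and sufficient condition for these proportions to tend to $1$, which also covers the case $\sigma\to1$. For $n\to\infty$ and $\sigma\leq1-\varepsilon$, we obtain an asymptotic formula for the number of uniquely decodable codes.
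\end{abstract}
\end{frontmatter}

\section{Preliminaries and the results}

Fix an alphabet $X$ of $n\geq2$ letters and a sequence $L=(a_1,\ldots,a_m)$ of positive integers. Following \cite{W1}, a {\it code} with lengths $L$ is any sequence $(v_1,\ldots,v_m)$ with $v_i\in X^{a_i}$. It is {\it uniquely decodable} if different sequences of indices always give different products of code words. A uniquely decodable code has {\it finite delay} if no infinite word has two factorizations beginning with different code words (see \cite[Proposition~6.1.9]{Lo}). We write
$$
PR_n(L)\subseteq FD_n(L)\subseteq UD_n(L)
$$
for the sets of prefix codes, of codes with finite delay and of uniquely decodable codes. By the Kraft--McMillan theorem \cite{Kr,Mc}, these sets are non-empty exactly when $\sum_i n^{-a_i}\leq1$.

Prefix codes are easy to count. If $L$ is non-decreasing and satisfies this inequality, then Kraft's construction gives
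\begin{equation}\label{pr}
|PR_n(L)|=n^{a_1+\cdots+a_m}\prod_{j=1}^m\Big(1-\sum_{i<j}n^{-a_i}\Big).
\end{equation}
Much less is known about the other two sets. Woryna \cite{W1} bounded $|UD_n(L)|/|PR_n(L)|$ from below, found all $L$ for which $UD_n(L)$ equals $PR_n(L)$ or $FD_n(L)$, and counted $UD_n(L)$ for some special sequences. In \cite{W2,W3} he studied the extreme values of this quotient for a given number of words. As noted in \cite{W2}, no general formula for $|UD_n(L)|$ is available when $m\geq3$.

We study the proportions
$$
\ud:=\frac{|UD_n(L)|}{n^{a_1+\cdots+a_m}},\qquad
\fd:=\frac{|FD_n(L)|}{n^{a_1+\cdots+a_m}}.
$$
Let $a$ and $b$ be the smallest and the largest value of $L$, and let $r_\ell$ be the number of terms of $L$ equal to $\ell$. Put
$$
q_\ell:=r_\ell n^{-\ell/2},\qquad \delta:=\max_\ell q_\ell,\qquad
\sigma:=\sum_\ell q_\ell=\sum_{i=1}^m n^{-a_i/2}.
$$
All limits are taken along an arbitrary sequence of pairs $(n,L)$. Unless stated otherwise, $n$ may be fixed or may vary. Our main result is a Kraft--McMillan theorem for typical codes.

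\begin{theorem}\label{t1}
Let $\varepsilon>0$ be fixed and suppose that $\delta\to0$.
\begin{itemize}
\item[(i)] If $\sigma\leq1-\varepsilon$, then $\ud\to1$ and $\fd\to1$.
\item[(ii)] If $\sigma\geq1+\varepsilon$, then $\ud\to0$ and $\fd\to0$.
\end{itemize}
\end{theorem}

Nothing is assumed here about the relative sizes or the arithmetic of the lengths. The assumption on $\delta$ cannot be dropped from (i). Indeed, the words of length $\ell$ are distinct with probability at most $\exp(-\binom{r_\ell}{2}n^{-\ell})$. So if $n^a\to\infty$, then $\delta\to0$ is necessary even for almost all codes to be injective.

\begin{example}\label{ex}
Fix $n$ and $s>0$. Let $r_\ell=\lfloor sn^{\ell/2}/N\rfloor$ for $N<\ell\leq2N$ and $r_\ell=0$ otherwise, and let $N\to\infty$. For every $s$, the Kraft sum tends to zero and almost all codes are injective. By (\ref{pr}), the proportion of prefix codes is at most $\exp(-\Omega(n^{N/2}/N^2))$. Nevertheless, almost all codes are uniquely decodable if $s<1$, and almost none are if $s>1$.
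\end{example}

The next result also covers the range $\sigma\to1$. Let $f_T$ be the number of sequences $(i_1,\ldots,i_j)$ with $a_{i_1}+\cdots+a_{i_j}=T$. McMillan's argument rests on the bound $f_T\leq n^T$. For typical codes the relevant quantity is
$$
U:=\sum_{T\geq1}\frac{f_T^2}{n^T}.
$$
It is finite exactly when $\sigma<1$ (see (\ref{U}) below), and then Parseval's identity gives
$$
1+U=\frac1{2\pi}\int_0^{2\pi}\Big|1-\sum_\ell q_\ell e^{\mathrm{i}\ell\theta}\Big|^{-2}d\theta.
$$
We write $b=n^{o(a)}$ for $\log b/(a\log n)\to0$.

\begin{theorem}\label{t2}
There are absolute constants $c_1,c_2>0$ with the following properties.
\begin{itemize}
\item[(i)] For all $n$ and $L$ we have $1-\ud\leq1-\fd\leq c_2U$.
\item[(ii)] If $n^a\to\infty$ and $b=n^{o(a)}$, then $1-\ud\geq c_1\min(U,1)-o(1)$.
\end{itemize}
Thus, under the assumptions of (ii), the statements $\ud\to1$, $\fd\to1$ and $U\to0$ are equivalent.
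\end{theorem}

We do not know whether the condition on $b$ in (ii) is needed. For large alphabets we can evaluate both proportions.

\begin{theorem}\label{t3}
Let $n\to\infty$. Suppose either that $\sigma\leq1-\varepsilon$ for a fixed $\varepsilon>0$, or that $U$ is bounded and $b=n^{o(a)}$. Then
$$
|UD_n(L)|\sim|FD_n(L)|\sim n^{a_1+\cdots+a_m}\exp\Big(-\frac{U}{2(1+U)}\Big).
$$
\end{theorem}

Together with (\ref{pr}), this determines the quotient studied in \cite{W1,W2,W3} asymptotically in the range of Theorem~\ref{t3}.

The exponent $1/2$ is familiar from Gromov's random groups, and our counting of independent equations between letters is in the spirit of the diagram arguments used there (see \cite{Ol}). For groups, Duchin et al.\ \cite{Du} located the transition up to a subexponential factor in the number of relators, and raised the problem of locating it up to a constant factor. Theorem~\ref{t1} locates the transition for codes up to a factor $1+o(1)$. Our one external tool is the Chen--Stein bound of \cite{AGG}.

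\section{Pairs of messages and the delay}\label{s2}

From now on the letters of $v_1,\ldots,v_m$ are independent and uniform in $X$. A {\it message} is a sequence $x$ of indices, called its {\it entries}. If $x$ is finite, then its {\it length} $|x|$ is the length of the corresponding product of code words, and its {\it weight} is $w(x):=n^{-|x|/2}$. The weight of a pair of messages is the product of their weights. The {\it cuts} of $x$ are the lengths of its initial parts, including the empty one.

For a power series $h$ with non-negative coefficients, let $\|h\|$ be the $\ell^2$-norm of its coefficients. We have $\|hh'\|\leq h(1)\|h'\|$. If $h$ has at most $N$ non-zero coefficients, then $\|h\|\geq h(1)/\sqrt N$. For a set $A$ of messages put $h_A(z):=\sum_{x\in A}w(x)z^{|x|}$. By the Cauchy--Schwarz inequality, for every integer $d$,
\begin{equation}\label{cs}
\sum_{x\in A,\ y\in B,\ |x|-|y|=d}w(x)w(y)\leq\|h_A\|\,\|h_B\|,
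\end{equation}
and the same holds for any other non-negative weights. Write $S_k(G):=1+G+\cdots+G^k$. If $G$ and $h$ have non-negative coefficients and $kh(1)\leq1/2$, then the binomial formula, with $\binom je\leq k^e$ for $j\leq k$, gives
\begin{equation}\label{pert}
\|S_k(G+h)-S_k(G)\|\leq2kh(1)\|S_k(G)\|.
\end{equation}

Let $g(z):=\sum_\ell q_\ell z^\ell$ and $Y_k:=\|g+\cdots+g^k\|$. Then $U=\|g+g^2+\cdots\|^2$ is the total weight of the ordered pairs of non-empty messages of equal length. The inequalities above give
\begin{equation}\label{U}
U\leq\frac{\delta\sigma}{(1-\sigma)^2}\quad\mbox{if }\sigma<1,\qquad\qquad
U\geq Y_k^2\geq\frac kb\min(\sigma,1)^{2k}.
\end{equation}

A {\it cell} is a pair $(i,p)$ with $0\leq p<a_i$. It carries the letter of $v_i$ in position $p$, and $p$ is its {\it height}. A message reads one cell at each time $t=0,1,\ldots$. Given two messages, we join the two cells read at time $t$ by an edge $e_t$ and call them {\it opposite}. An edge {\it holds} if its ends carry the same letter. A forest with $t$ edges holds with probability $n^{-t}$. Loops and pairs of parallel edges count as cycles.

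A {\it pattern} is an unordered pair of non-empty messages, its {\it rows}, which have different first indices, the same length $T$, and no common cut except $0$ and $T$. The other cuts are {\it interior}. A pattern {\it holds} if its rows encode the same word, and it is {\it acyclic} if its edges form a forest. A code is uniquely decodable if and only if no pattern holds. The probability that an acyclic pattern holds equals its weight.

\begin{lemma}\label{l1}
Let $U<\infty$. The probability that the code is not in $FD_n(L)$, although no acyclic pattern holds, is $O(n^{-1/2}U(1+U)^5)$, with an absolute constant.
\end{lemma}

\begin{proof}
For a code outside $FD_n(L)$ there are infinite messages $x,y$ with different first indices and with all edges holding. Let $t$ be the first time at which $e_t$ closes a cycle. If no acyclic pattern holds, then there is no common cut in $(0,t]$. In particular, $e_t$ is not a loop.

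Let $x$ and $y$ read $(i,p)$ and $(i',p')$ at time $t$, and let $\bar x,\bar y$ be their initial parts of lengths $t-p$ and $t-p'$. We call the entries of $\bar x,\bar y$ {\it finished}. The edges $e_0,\ldots,e_{t-1}$ hold with probability
\begin{equation}\label{wt}
n^{-t}=w(\bar x)w(\bar y)n^{-(p+p')/2}.
\end{equation}
We sum this over all possible data $(\bar x,\bar y,i,i',p,p')$. Let $P$ be the largest height on the cycle, and call the times of its edges {\it cycle times}. We need two facts.

(A) {\it Each of $i,i'$ occurs as a finished entry which is being read at a cycle time.} The cell $(i,p)$ lies on a second edge $e_s$ of the cycle, with $s<t$. The entry which reads it at time $s$ is not the unfinished entry of $x$. If it is the unfinished entry of $y$, then $i=i'$ and $p<p'$, and the same reasoning for $(i',p')$ yields a finished entry. The case of $i'$ is symmetric.

It follows that $t\geq a_i>p$ and $t\geq a_{i'}>p'$, so $\bar x$ and $\bar y$ are non-empty. As there is no common cut in $(0,t]$, we get $p\neq p'$, and so $P\geq1$.

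(B) {\it If $P>\max(p,p')$, then two finished entries, both being read at cycle times, are equal to the same index $j$, with $a_j>P$.} Indeed, a cell $(j,P)$ of the cycle is read at two cycle times, and the unfinished entries have not reached height $P$.

Choose four cycle times, with repetitions allowed, which include those needed in (A) and (B). For each of them, split $\bar x$ and $\bar y$ at their last cuts not exceeding that time. Each of $\bar x,\bar y$ falls into five possibly empty pieces. The lengths of corresponding pieces differ by at most $2P$, and each entry named in (A) or (B) begins a piece. Record $p,p'$, the five differences, and which pieces begin with the named entries. For a given $P$ there are $O(P^7)$ records, and the record and the pieces determine the data.

Fix a record and apply (\ref{cs}) to the five pairs of pieces. Each piece contributes a factor $\sqrt{1+U}$, or $\sqrt U$ if it is known to be non-empty. If $P=\max(p,p')$, we use that at least two pieces are non-empty. The sum of (\ref{wt}) is then $O(n^{-P/2}U(1+U)^4)$. If $P>\max(p,p')$, we first choose $j$ and delete its two named occurrences. They contribute
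$$
\sum_{j\colon a_j>P}n^{-a_j}=\sum_{\ell>P}q_\ell n^{-\ell/2}\leq\|g\|\,n^{-P/2}\leq\sqrt U\,n^{-P/2}.
$$
The new differences of lengths are determined by $j$ and the record. Some piece is still non-empty, since otherwise $\bar x=\bar y=(j)$. So in both cases the sum is $O(n^{-P/2}U(1+U)^5)$. Finally, $\sum_{P\geq1}P^7n^{-P/2}=O(n^{-1/2})$.\qed
\end{proof}

\section{The Poisson approximation for simple patterns}\label{s3}

We now consider patterns in which no random word is repeated. When the lengths are of very different sizes, it may be necessary to use the short words many times. We will deal with this by fixing the short words in advance, and so we work in a slightly wider setting.

Let $Q$ be a fixed set of words over $X$, called {\it spacers}. We assume that $Q$ contains the empty word, that all spacers have length at most $D$, and that $a\geq100D$. The case $D=0$ is the setting of Section~\ref{s2}. An entry of a message is now a pair $(i,\omega)$ with $\omega\in Q$, and it stands for the word $v_i\omega$. Lengths, weights, cuts and patterns are defined as before; in particular, cuts lie only between entries. Put $Q(z):=\sum_{\omega\in Q}n^{-|\omega|/2}z^{|\omega|}$ and $G:=gQ$. For an integer $k\geq1$ put
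$$
\Gamma:=4Q(1)^2\|S_k(G)\|^2,\qquad \xi:=2k^2Q(1)n^{-a/5}.
$$
Consider the pairs of messages of equal length, with at most $k$ entries each, in which some index occurs twice (in one message or in both). Deleting two such entries and using (\ref{cs}), we see that their total weight is at most
\begin{equation}\label{rep}
(2k)^2Q(1)^2\|S_k(G)\|^2\sum_in^{-a_i}\leq4k^2\Gamma\delta n^{-a/2}.
\end{equation}

A pattern is {\it simple} if no index occurs in it twice, any two distinct cuts are at least $100D$ apart, and the last spacer of each row is empty. In a simple pattern, if an interior cut $c$ is preceded by the spacer $\omega$, then the other row reads cells of one and the same word at the times $c-|\omega|-1,\ldots,c$. Thus every letter of a spacer is opposite a cell, and every cell is used at most once. Hence the probability that a simple pattern holds equals its weight.

For an interior cut $c$ of a simple pattern $\pi$, let $d(c)$ be the minimum of $a$ and the distance from $c$ to the nearest cut of the other row. Put
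$$
\beta(\pi):=\sum_{c\ \mathrm{interior}}n^{-d(c)/20}.
$$

\begin{lemma}\label{l2}
Let $\mathcal F$ be a family of simple patterns with at most $k$ entries in each row and with total weight $\mu$. Suppose that $\xi\leq1/2$ and that $\beta(\pi)\leq\beta\leq1/(4\Gamma)$ for all $\pi\in\mathcal F$. Then
$$
\big|\Pr(\mbox{no pattern of $\mathcal F$ holds})-e^{-\mu}\big|\leq\min(1,\mu)\,(7\Gamma^2\beta+4\Gamma\xi).
$$
\end{lemma}

\begin{proof}
We identify a pattern with the event that it holds. Let $N(\pi)$ consist of the patterns of $\mathcal F$ which have an index in common with $\pi$. Then $\pi$ is independent of the whole family of events outside $N(\pi)$. Under this condition, \cite[Theorem~1]{AGG} bounds the left-hand side by
$$
\min(1,\mu^{-1})\sum_{\pi\in\mathcal F}\Pr(\pi)\Big(\sum_{\pi'\in N(\pi)}\Pr(\pi')+\sum_{\pi'\in N(\pi)\setminus\{\pi\}}\Pr(\pi'\mid\pi)\Big).
$$
We fix $\pi$ and show that the bracket is at most $7\Gamma^2\beta+4\Gamma\xi$. Let $\pi'\in N(\pi)\setminus\{\pi\}$ satisfy $\Pr(\pi'\mid\pi)>0$. Words and cells used by both patterns are called {\it common}.

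\smallskip\noindent{\it Step 1: runs.} Call a time of $\pi'$ {\it shared} if
\begin{itemize}
\item[(a)] it pairs two cells which are also opposite in $\pi$, or
\item[(b)] it lies in a spacer, and the times just before and just after this spacer satisfy (a).
\end{itemize}
In case (b), since $D<a$, the pattern $\pi$ has a spacer of the same length opposite the same cells. It is the same spacer, because both patterns can hold together. A {\it run} is a maximal interval of shared times. From one time to the next, at least one row stays in the same word. Hence a run is a copy of an interval of $\pi$, possibly with the rows exchanged.

A run begins and ends with times of type (a). By maximality, one of its first two cells has height $0$. If both do, then both patterns begin there; otherwise the run starts at an interior cut of $\pi$. Likewise, one of its last two cells is the last cell of its word. If both are, then the next cuts of the two rows are at most $D$ apart, so both patterns end there. Otherwise the entry of $\pi$ whose word has just been completed is followed by an interior cut, and we say that the run ends at this cut.

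\smallskip\noindent{\it Step 2: loose cells.} A common cell is {\it loose} if it belongs to no run. Suppose that a run starts at an interior cut $c$ of $\pi$, with $(i,0)$ opposite $(j,p)$. Then $p\geq d(c)$. In $\pi'$, the $d(c)$ cells preceding $(j,p)$ lie opposite the entry $(i_0,\omega)$ which precedes $i$. They are all loose. For otherwise some cells of $v_j$ and $v_{i_0}$ would be opposite in both patterns, so these words would be aligned in the same way in both. The last cell of $v_{i_0}$ would then be read at a time of type (a), and the run would extend to the left.

In the same way, a run which ends at an interior cut $c$ is followed by at least $d(c)-D$ loose cells in the word that continues. Note that $d(c)-D\geq\max(d(c)/2,99D)$. Therefore every maximal interval of loose cells in a word has length at least $99D$. Each such interval has two ends, so the number $\Lambda$ of loose cells satisfies
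\begin{equation}\label{loose}
\Lambda\geq\frac14\sum_cd(c)+\sum_ia_i.
\end{equation}
Here $c$ ranges over the interior starts and ends of the runs, and $i$ over the common words met by no run.

\smallskip\noindent{\it Step 3: the conditional probability.} Each time of $\pi$ or $\pi'$ imposes an equation, which either joins two cells or {\it pins} a cell to a letter of a spacer. Each cell is in at most one equation of each pattern. A connected component of this system has one redundant equation if it is a cycle or a path pinned at both ends, and none otherwise. Components of these two kinds consist of common cells.

Each of the $\rho$ shared times gives one such component, and the remaining ones consist of loose cells. The cycles among these have length at least $4$, so there are at most $\Lambda/4$ of them. In either pattern, a maximal loose interval of length $\Lambda_0$ receives at most $(\Lambda_0/a+1)D\leq\Lambda_0/40$ pins. So there are at most $\Lambda/40$ loose paths pinned at both ends. If the rows of $\pi'$ have length $T'$, we obtain
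$$
\Pr(\pi'\mid\pi)\leq n^{-(T'-\rho)+11\Lambda/40}.
$$
Outside the runs, $\pi'$ reads $2(T'-\rho)$ letters. These are the $\Lambda$ loose cells and, say, $\Lambda'$ further letters, which belong to words not used by $\pi$ or to spacers outside the runs. Hence
\begin{equation}\label{cond}
\Pr(\pi'\mid\pi)\leq n^{-\Lambda'/2}\,n^{-\Lambda/5}.
\end{equation}

\smallskip\noindent{\it Step 4: summation.} A pattern $\pi'$ with $s$ runs is determined by the following data.
\begin{itemize}
\item The runs, in order. Each is given by two cuts of $\pi$ and one of two ways to match the rows.
\item For each run and each row, the spacer after the last word met by the run, unless the next run also meets this word.
\item In each row, the $s+1$ possibly empty messages before, between and after the runs, formed by the entries that meet no run. We call them {\it fillers}.
\end{itemize}
The same time elapses in both rows between two runs, and also before the first run and after the last. So the first two items determine the difference of lengths in each of the $s+1$ pairs of fillers.

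By (\ref{loose}) and (\ref{cond}), we may bound $\Pr(\pi'\mid\pi)$ by a product. Each interior start or end $c$ contributes $n^{-d(c)/20}$. The spacers in the second item and the fillers contribute their weights, except that a word $v_i$ of $\pi$ in a filler contributes $n^{-a_i/5}$. The generating function for the entries of fillers is thus at most $G+h$, where $h:=Q\sum_{i\in\pi}n^{-a_i/5}z^{a_i}$ and $kh(1)\leq\xi$. By (\ref{cs}) and (\ref{pert}), each pair of fillers, together with the two spacers before it, contributes at most $\Gamma$ to the sum.

Only the first run can start at the beginning of $\pi$, and only the last can end at its end. A single run cannot do both, because $\pi'\neq\pi$. Since $\Gamma\geq4$ and $\beta\Gamma\leq1/4$, the patterns with $s\geq1$ contribute at most
$$
2\Gamma^2(2\beta+\beta^2)+\sum_{s\geq2}2^s\Gamma^{s+1}(1+\beta)^2\beta^{2s-2}\leq7\Gamma^2\beta.
$$
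If $s=0$, then one of the two fillers contains a word of $\pi$. These patterns contribute at most
$$
2\|S_k(G+h)-S_k(G)\|\,\|S_k(G+h)\|\leq2\Gamma\xi.
$$
The same expression bounds $\sum_{\pi'\in N(\pi)}\Pr(\pi')$, because $n^{-a_i/2}\leq n^{-a_i/5}$.\qed
\end{proof}

\begin{lemma}\label{l3}
Let $D=0$. Suppose that $n^a\to\infty$, $k=n^{o(a)}$, and $Y:=Y_k\leq R$ for a fixed $R$. Let $\mu$ be the total weight of the simple patterns with at most $k$ entries in each row, and let $p_0$ be the probability that none of them holds. Then
$$
\frac{Y^2-Y^4}2-o(1)\leq\mu\leq\frac{Y^2}2,\qquad
p_0=e^{-\mu}+O_R(n^{-1/40}Y^3)+o(1).
$$
\end{lemma}

\begin{proof}
Here $\Gamma=4(1+Y^2)$ and $\xi\to0$. The ordered pairs of non-empty messages of equal length, with at most $k$ entries each, have total weight $Y^2$. Mark an interior cut in each message, with a prescribed difference between the two marks. By (\ref{cs}), applied before and after the marks, the marked pairs have total weight at most $Y^4$. Taking the difference $0$ and using (\ref{rep}), we obtain the bounds for $\mu$.

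If $d(c)<a$, then the cut of the other row nearest to $c$ is interior. Hence
$$
E:=\sum_\pi w(\pi)\beta(\pi)\leq2kn^{-a/20}Y^2+4Y^4\sum_{d\geq1}n^{-d/20}=O(n^{-1/20}Y^4)+o(1).
$$
We may assume that $\mu>0$. Put $\beta:=\sqrt{E/\mu}$. The patterns with $\beta(\pi)>\beta$ have total weight at most $\sqrt{E\mu}$, and deleting them changes $p_0$ and $e^{-\mu}$ by at most this amount. If $\beta\leq1/(4\Gamma)$, then Lemma~\ref{l2} gives $|p_0-e^{-\mu}|=O_R(\sqrt{E\mu})+o(1)$. Otherwise the same bound holds, since both numbers lie in $[1-\mu,1]$ and $\mu\leq4\Gamma\sqrt{E\mu}$. Finally, $\sqrt{E\mu}=O(n^{-1/40}Y^3)+o(1)$.\qed
\end{proof}

\section{The proofs of the theorems}

A subsequence of a uniquely decodable code is uniquely decodable. So, when bounding $\ud$ from above, we may delete terms of $L$.

\begin{proof}[of Theorem~\ref{t2}]
The acyclic patterns have total weight at most $U/2$. For $U\leq1$, Lemma~\ref{l1} therefore gives $1-\fd=O(U)$. For $U>1$ there is nothing to prove. This shows (i).

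For (ii), we first check that $Y_b\geq\frac12\min(\sqrt U,1)$. If $\sigma^b\leq1/2$, this follows from $\sqrt U\leq Y_b+\sigma^b\sqrt U<\infty$. Otherwise it follows from (\ref{U}).

Let $\eta_0\leq1/2$ be a small absolute constant and put $\eta:=\min(\sqrt U/2,\eta_0)$. Choose $\lambda\in(0,1]$ with $\|S_b(\lambda g)-1\|=\eta$, and keep only $\lfloor\lambda r_\ell\rfloor$ words of each length $\ell$. Rounding lowers the sum of the coefficients of $\lambda g$ by at most $4n^{-a/2}=o(1/b)$. By (\ref{pert}), the new sequence has $Y_b=\eta-o(1)$. Lemma~\ref{l3} with $k=b$ and $R=1$ now gives
$$
1-\ud\geq\eta^2/2-O(\eta^3)-o(1)\geq\eta^2/4-o(1),
$$
provided that $\eta_0$ is small enough.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t1}]
Part (i) follows from Theorem~\ref{t2}(i) and (\ref{U}). In part (ii) we may assume that $\varepsilon<1$, and it suffices to show that $\ud\to0$. Implied constants may depend on $\varepsilon$, and inequalities are meant to hold far enough along the sequence.

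\smallskip\noindent{\it Step 1: short and long words.} Deleting whole lengths, we arrange that $1+\varepsilon\leq\sigma\leq3$. List the non-zero numbers $q_\ell$ in decreasing order, and let $K$ be the largest integer such that the $K$-th of them is at least $K^{-2}$ (with $K=0$ if there is none). The later ones add up to at most $\sum_j\min(\delta,j^{-2})=o(1)$, and we delete the corresponding lengths. There remain $K$ lengths, each with $q_\ell\geq K^{-2}$, and $K\geq1/\delta\to\infty$. Put $M:=\log K$.

Among the intervals $(M^{5j},M^{5j+5}]$ with $0\leq j<\lceil15/\varepsilon\rceil$, one contributes at most $\varepsilon/5$ to $\sigma$. Denote it by $(s,H]$ and delete the lengths in it. Thus
$$
M^5\leq H=sM^5=M^{O(1)}.
$$
Call the lengths up to $s$ {\it short} and those above $H$ {\it long}. There are at least $K-H$ long lengths. Let $g_0$ and $g_1$ be the short and the long part of $g$, and put $\sigma_i:=g_i(1)$. We have $\sigma_0+\sigma_1\geq1+3\varepsilon/4$.

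We condition on the short words. We may assume that they form a uniquely decodable code, and our estimates will not depend on which one. Let $Q$ be the set of all products of at most $\lceil M^2\rceil$ short words. By unique decodability, $Q(z)=S_{\lceil M^2\rceil}(g_0)$. So $Q(1)=e^{O(M^2)}$, and we can take $D\leq H/100$. If a pattern made of long words and these spacers holds, then the whole code is not uniquely decodable.

We claim that
$$
\tau:=\sigma_1Q(1)\geq1+\varepsilon/5.
$$
If $\sigma_0\geq1+\varepsilon/4$, then $\tau\geq e^{-2M}(1+\varepsilon/4)^{M^2}\to\infty$. Otherwise put $\sigma':=\min(\sigma_0,1-\varepsilon/4)$. Then $\sigma_1\geq1-\sigma'+\varepsilon/4$ and $Q(1)\geq(1-o(1))/(1-\sigma')$, and the claim follows.

\smallskip\noindent{\it Step 2: the number of entries.} We now thin out the long words and choose $k$, by a device similar to Borel's growth lemma. Put $F:=g_1Q/\tau$, so that $F(1)=1$. Define $\gamma>0$ by $e^{2\gamma}=1+\varepsilon/5$, and put
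$$
R:=e^{M^3},\qquad\lambda_j:=(R/\|F^j\|)^{1/j},\qquad\kappa_j:=\exp(\gamma+\gamma/\sqrt j).
$$
The polynomial $F^j$ has at most $(j+1)^K(jD+1)$ non-zero coefficients, so $\lambda_{K^2}\to1$. Hence there is a least $k$ with $\lambda_k\leq\kappa_k$, and $k\leq K^2$. Let $\lambda:=\lambda_k$, and note that $1\leq\lambda\leq e^{2\gamma}\leq\tau$. By the minimality of $k$,
$$
\|(\lambda F)^j\|=R(\lambda/\lambda_j)^j\leq R(\kappa_k/\kappa_j)^j\qquad(1\leq j\leq k).
$$

Keep $\lfloor\lambda r_\ell/\tau\rfloor$ words of each long length $\ell$. From now on, the notation of Section~\ref{s3} refers to these words. Since $\lambda r_\ell/\tau\geq n^{H/2}e^{-O(M^2)}$, rounding loses a proportion $o(1/k)$. Thus $(1-o(1/k))\lambda F\leq G\leq\lambda F$ coefficientwise, and $q_\ell\geq e^{-O(M^2)}$ for every long $\ell$. We obtain
\begin{equation}\label{dec}
\begin{gathered}
\|G^k\|=(1-o(1))R,\qquad\|G^j\|\leq R\quad(0\leq j\leq k),\\
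\|G^j\|\leq Re^{-\gamma\sqrt j/4}\quad(0\leq j\leq k/2).
\end{gathered}
\end{equation}

\smallskip\noindent{\it Step 3: separating the cuts.} Consider the ordered pairs $(x,y)$ of messages of equal length with exactly $k$ entries each. Their total weight is $(1-o(1))R^2$. For an integer $u$, call a pair {\it $u$-bad} if $|c+u-c'|\leq H$ for some cut $c$ of $x$ and some cut $c'$ of $y$. Call a cut {\it central} if it has at least $M^7$ entries on each side.

Fix $u$ and consider the pairs which are $u$-bad with $c$ or $c'$ central. Split the messages at $c$ and $c'$. By (\ref{cs}) and (\ref{dec}), these pairs have total weight at most
$$
(k+1)^2(2H+1)R^4\exp(-\gamma M^{7/2}/4)=o(1).
$$
On the other hand, the non-central cuts make a given pair $u$-bad for only $O(M^{14}H)=o(K)$ values of $u$. Fix a long length $\ell'$ and average over the long lengths $\ell$, of which there are at least $K-H$. We find an $\ell$ such that the pairs which are not $(\ell-\ell')$-bad have total weight $(1-o(1))R^2$.

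From each of these pairs we form all pairs of the shape
$$
(i_1\,x\,i_2,\ \ i_3\,y\,i_4),\qquad a_{i_1}=a_{i_4}=\ell,\quad a_{i_2}=a_{i_3}=\ell',
$$
where the four new entries have empty spacers. The two messages have equal length and no common interior cut, and any two distinct cuts are more than $H$ apart. The total weight of the new pairs is $(1-o(1))R^2q_\ell^2q_{\ell'}^2\geq e^{2M^3-O(M^2)}$.

\smallskip\noindent{\it Step 4: conclusion.} We apply Section~\ref{s3} with $k+2$ in place of $k$. By (\ref{dec}) and $G(1)\leq e^{2\gamma}$, we have $\Gamma=e^{O(M^3)}$, whereas $a>H\geq M^5$. By (\ref{rep}), the new pairs with a repeated index have total weight $o(1)$. The others give a family of simple patterns of total weight $\mu\to\infty$. For this family,
$$
\beta(\pi)\leq(2k+4)n^{-H/20},\qquad\xi\leq e^{O(M^2)}n^{-H/5}.
$$
By Lemma~\ref{l2}, the probability that none of these patterns holds is $e^{-\mu}+o(1)=o(1)$. This bound is uniform in the short words, and so $\ud\to0$.\qed
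\end{proof}

\begin{proof}[of Theorem~\ref{t3}]
By (\ref{U}), in both cases $U$ is bounded and $\sigma<1$. We first choose $k=n^{o(a)}$ with $\sigma^k\to0$. In the first case we take $k=\lceil\log n\rceil$. In the second case, (\ref{U}) gives $\sigma^{k_0}\leq1/2$ for $k_0:=\lceil4U+1\rceil b$, and we take $k=k_0\lceil\log n\rceil$.

Let $\Delta$ be the total weight of the ordered pairs of non-empty messages of equal length with no common interior cut. Every pair of messages of equal length splits uniquely into such pairs. Hence $1+U=1/(1-\Delta)$, that is, $\Delta=U/(1+U)$.

By (\ref{cs}), the pairs of equal length in which a message has more than $k$ entries have total weight at most $2\sigma^kU=o(1)$. By (\ref{rep}), the remaining pairs with a repeated index also have total weight $o(1)$. So in Lemma~\ref{l3} we have $\mu=\Delta/2+o(1)$, and since $n\to\infty$,
$$
\ud\leq p_0=e^{-\Delta/2}+o(1).
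$$
The acyclic patterns not counted in $\mu$ have total weight $o(1)$. Hence Lemma~\ref{l1} gives $\fd\geq p_0-o(1)$. Since $\fd\leq\ud$ and $\Delta\leq1$, both proportions are asymptotic to $e^{-\Delta/2}$.\qed
\end{proof}

\begin{thebibliography}{9}
\bibitem{AGG} R.~Arratia, L.~Goldstein, L.~Gordon, Two moments suffice for Poisson approximations: the Chen--Stein method, Ann. Probab. 17 (1989) 9--25.
\bibitem{Du} M.~Duchin, K.~Jankiewicz, S.~C.~Kilmer, S.~Leli\`evre, J.~M.~Mackay, A.~P.~S\'anchez, A sharper threshold for random groups at density one-half, arXiv:1412.8741.
\bibitem{Kr} L.~G.~Kraft, A device for quantizing, grouping, and coding amplitude-modulated pulses, M.S. thesis, MIT, 1949.
\bibitem{Lo} M.~Lothaire, Algebraic Combinatorics on Words, Cambridge University Press, 2002.
\bibitem{Mc} B.~McMillan, Two inequalities implied by unique decipherability, IRE Trans. Inform. Theory 2 (1956) 115--116.
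\bibitem{Ol} Y.~Ollivier, A January 2005 Invitation to Random Groups, Ensaios Matem\'aticos 10, Sociedade Brasileira de Matem\'atica, 2005.
\bibitem{W1} A.~Woryna, On the set of uniquely decodable codes with a given sequence of code word lengths, Discrete Math. 340 (2017) 51--57.
\bibitem{W2} A.~Woryna, On the ratio of prefix codes to all uniquely decodable codes with a given length distribution, arXiv:1804.02531.
\bibitem{W3} A.~Woryna, On the proportion of prefix codes in the set of three-element codes, arXiv:2005.00301.
\end{thebibliography}
\end{document}
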